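# The Optimal Anytime Rate of Gradient Descent with Predetermined Steps for Maximum Causal Entropy IRL in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on the log-partition dual of maximum causal entropy inverse reinforcement learning in finite, ergodic, average-reward mean-field games. The known geometric error bound for this method needs a dual minimizer, and none exists unless every policy is optimal against the expert population. We determine the best bound that can replace it when the step sizes are nonnegative, predetermined and independent of the stopping time.

We construct a two-parameter family of games with two states and six actions. For every such schedule and almost every game in the family, the worst policy error over any ball of initial points around the origin is at least $\exp(-Ck/\log k)$ for infinitely many iterations $k$. Conversely, consider any game with exact expert statistics and a fully supported expert population, and any ball of initial points. A schedule with three parameters, chosen for the game and the ball, then has error $O(\exp(-ck/\log k))$ at all iterations $k\ge2$.

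**Keywords:** mean-field games, inverse reinforcement learning, maximum causal entropy, step-size schedules, lower bounds.

## 1 Introduction

A stationary mean-field game (MFG) describes a large population whose members interact through the distribution of their states. Inverse reinforcement learning (IRL) for such a game starts from the long-run statistics of an equilibrium and looks for a policy that reproduces them. When the policy is selected by maximum causal entropy, the problem is convex in the occupation measure, and its dual objective is a log-partition function. This approach is due to Anahtarcı et al. (2024) for discounted rewards and is developed for average rewards by Alkır et al. (2026).

Our starting point is the presentation [S] of the average-reward theory. It bounds the error of constant-step gradient descent by a geometric sequence, at every iteration and uniformly over bounded sets of initial points. That bound assumes a spanning condition and uses a minimizer of the dual. As Section 2.2 explains, an equilibrium expert rules out a minimizer in every nontrivial game. We ask how much of the bound can be recovered by choosing the step sizes well.

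For maximum entropy duals without a minimizer, constant steps give algebraic rates; see Henrion (2025). Other algorithms, such as the interior-point methods of Bürgisser et al. (2020), have logarithmic dependence on the accuracy. Long gradient steps have been studied in two related degenerate settings. Kale et al. (2026) obtain the rate $\exp(-\Omega(k^{1/3}))$ for separable logistic regression, with a predetermined schedule that depends on the margin and the initial point. Davis et al. (2024) reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations near a minimum with quartic growth, by alternating short steps with adaptive long ones.

A guarantee is called *anytime* if one infinite schedule satisfies it at all iterations (Kornowski and Shamir, 2024). Tsai et al. (2026) and Ye and Liu (2026) prove polynomial anytime lower bounds over all smooth convex functions. Their hard functions vary with the iteration count, so these bounds do not decide whether a fixed game can be solved geometrically.

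### 1.1 Contributions

1. **Lower bound (Theorem 5).** We give an explicit family of congestion games. Fix any nonnegative predetermined schedule. For almost every game in the family, the worst error over any ball around the origin is at least $\exp(-Ck/\log k)$ infinitely often.

2. **Matching schedule (Theorem 10).** Under the assumptions of Section 2.1, every game and ball of initial points admit a schedule with anytime error $O(\exp(-ck/\log k))$. No rank or nondegeneracy condition is required. For a given ball, one schedule serves the whole hard family (Corollary 11).

The exponent has a simple explanation. At error $e^{-D}$, only steps of size about $e^D$ make progress. Each of them must be compensated by about $D$ short steps. Doubling $D$ in a stable way takes about $\log D$ long steps, and hence about $D\log D$ iterations.

Several ideas come from earlier work. Counting long steps through a residual polynomial and then forcing an overshoot is the strategy of Tsai et al. (2026). Our selection of expanding times is the argument of Pliss (1972). The decomposition in Section 4.2 and the logarithmic drift in Lemma 7 adapt Soudry et al. (2018) and Ji and Telgarsky (2019). Short steps restore stability after long ones as in Davis et al. (2024), and Kelner et al. (2022) nest such patterns for multiscale objectives.

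### 1.2 Organisation

Section 2 sets up the problem. Sections 3 and 4 prove the two bounds, and each has its own auxiliary notation. Section 5 concludes. Unmarked norms are Euclidean.

## 2 Preliminaries

### 2.1 Inverse Reinforcement Learning in Mean-Field Games

Let $\mathcal X$ and $\mathcal A$ be finite, let $p(\cdot\mid x,a,\mu)$ be a transition kernel, and let the reward be linear in a feature vector $f(x,a,\mu)$. We assume throughout that:

- every stationary policy induces an ergodic chain;
- the expert $(\pi_E,\mu_E)$ is a mean-field equilibrium, so $\pi_E$ maximizes the average reward against $\mu_E$ and leaves $\mu_E$ invariant;
- $\mu_E$ has full support, and both $\mu_E$ and the expert's feature average $\langle f\rangle_E$ are known exactly.

For $i=(x,a)\in I:=\mathcal X\times\mathcal A$, put $m_i=\mu_E(x)$ and
$$\phi_i=\big(f(x,a,\mu_E)-\langle f\rangle_E,\ \ p(\cdot\mid x,a,\mu_E)-\mu_E,\ \ e_x-\mu_E\big),$$
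where $e_x$ is the unit vector of $x$. The occupation-measure form of the IRL problem is
$$\text{maximize}_{\nu\in\mathcal P(I)}\ -\sum_i\nu(i)\log\frac{\nu(i)}{m_i}\qquad\text{subject to}\quad\sum_i\nu(i)\phi_i=0.$$
The expert's occupation measure is feasible. Let $\nu^*$ be the unique solution, and let $\pi^*(a\mid x)=\nu^*(x,a)/\mu_E(x)$.

### 2.2 Dual Objective

With $w=(\alpha,\beta,\theta)$, the dual objective of [S] and its Boltzmann distribution are
$$h(w)=\log\sum_i m_ie^{\langle\phi_i,w\rangle},\qquad \nu_w(i)=m_ie^{\langle\phi_i,w\rangle-h(w)}.$$
The gradient and Hessian of $h$ are the mean and covariance of $\phi$ under $\nu_w$. Thus $h$ is convex and $M^2$-smooth, where $M=\max_i\|\phi_i\|$.

The spanning condition in [S, Theorem 4] asks the vectors $(f,p,e_x)$ to span the whole parameter space. It cannot hold as stated, since the coordinates of $p$ and of $e_x$ have the same sum. Removing redundant coordinates would repair this, but not the following obstruction.

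**Proposition 1.** *If $h$ has a minimizer, then every policy is optimal against $\mu_E$.*

*Proof.* At a minimizer $w$, the measure $\nu_w$ is feasible and strictly positive. It therefore lies in the relative interior of the polytope of invariant occupation measures for $p(\cdot\mid\cdot,\cdot,\mu_E)$. By feature matching, it maximizes the average reward on this polytope. A linear function with a relative interior maximizer is constant. ∎

### 2.3 Step-Size Schedules

A *schedule* is a sequence of numbers $\delta_k\ge0$. It generates
$$w_{k+1}=w_k-\delta_k\nabla h(w_k).$$
Let $\pi_w(\cdot\mid x)$ be the conditional law of the action under $\nu_w$. Define
$$\mathcal E(w)=\max_x\|\pi_w(\cdot\mid x)-\pi^*(\cdot\mid x)\|_1,\qquad E_k(\rho)=\sup_{\|w_0\|\le\rho}\mathcal E(w_k).$$
We have $\mathcal E(w)\le 2\|\nu_w-\nu^*\|_1/\min_x\mu_E(x)$. We prove the lower bound for the policy and the upper bound for the occupation measure, so each applies to both.

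## 3 A Lower Bound for Every Schedule

### 3.1 A Congestion Game

Let $(\lambda,\kappa)\in[\frac18,\frac14]\times[2,3]$. The game $\mathcal G_{\lambda,\kappa}$ has states $x\in\{-1,1\}$ and actions $a=(a_1,a_2)\in\{-1,1\}\times\{-1,0,1\}$, with
$$p(x'\mid x,a,\mu)=\tfrac12+\sqrt{\lambda/2}\,a_1x',\qquad f=\big(\mu(x),\,a_2^2,\,\sqrt\kappa\,a_2\big),\qquad r=-\mu(x)-a_2^2.$$
An agent steers toward location $a_1$, dislikes crowding, and pays for a control $a_2$. All transition probabilities are positive.

The expert takes $a_2=0$ and chooses $a_1$ uniformly, and $\mu_E$ is uniform. This is an equilibrium. Feature matching forces $a_2=0$, so $\pi^*=\pi_E$.

Introduce the coordinates
$$u=\sqrt{\lambda/2}\,(\beta_1-\beta_{-1}),\qquad s=-\alpha_2-\log2,\qquad t=\sqrt\kappa\,\alpha_3.$$
Up to a constant,
$$h=\log\cosh\tfrac{\theta_1-\theta_{-1}}2+\log\cosh u+\log(1+e^{-s}\cosh t).$$
Put $z=s-\log\cosh t$. The probability that $a_2\ne0$ is $q=1/(1+e^z)$. Gradient descent becomes
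$$u_{k+1}=u_k-\lambda\delta_k\tanh u_k,\qquad s_{k+1}=s_k+\delta_kq_k,\qquad t_{k+1}=t_k-\kappa\delta_kq_k\tanh t_k. \tag{1}$$
Taking marginals of the policy gives
$$\mathcal E(w)\ge\max\{|\tanh u|,\,2q\}. \tag{2}$$

The orbit of $w_0=0$ has $u_k=t_k=0$, and its $s$-coordinate does not depend on $(\lambda,\kappa)$. Denote this coordinate by $\bar s_k$, and put
$$g_k=\bar s_{k+1}-\bar s_k=\frac{\delta_k}{1+e^{\bar s_k}}.$$
The error along this orbit is exactly $2/(1+e^{\bar s_k})$.

### 3.2 Long Steps Are Rare

For $g\ge0$ and $\kappa\in[0,3]$, let
$$\ell(g,\kappa)=\log\frac{1+3g}{|1-\kappa g|}\ge0.$$
If $g\le1/6$, then $\ell\le9g$. Otherwise $\ell\le\log9-\log|\kappa-1/g|$. Hence, for an absolute constant $C_0$,
$$\int_0^3\ell(g,\kappa)\,d\kappa\le C_0\min\{g,1\}. \tag{3}$$

**Lemma 2 (Step Budget).** *Suppose that the schedule does not satisfy*
$$\sum_{j<k}\log(1+3\delta_j)=O(k). \tag{4}$$
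*Then for almost every $\lambda$, every $\kappa$ and every $\rho>0$, we have $E_k(\rho)\ge1/2$ infinitely often.*

*Proof.* It suffices to treat rational $\rho$. As $w_0$ ranges over the ball, $u_k$ ranges over an interval $[-R_k,R_k]$. The radius $R_k$ is continuous in $\lambda$. It is positive because each update is a nonconstant analytic map.

We claim that
$$R_k\le1\quad\Longrightarrow\quad R_{k+1}\ge\tfrac15|1-\lambda\delta_k|R_k. \tag{5}$$
Write the update as $U(u)=(1-\lambda\delta_k)u+\lambda\delta_k\chi(u)$, where $\chi(u)=\int_0^u\tanh^2$. Since $\tanh2u\ge\frac85\tanh u$ on $[0,\frac12]$, the ratio $b=\chi(R_k/2)/\chi(R_k)$ is at most $1/4$. The identity
$$U(R_k/2)-bU(R_k)=(1-\lambda\delta_k)(\tfrac12-b)R_k$$
now gives (5).

Suppose that $R_k\le1$ eventually, for a set of $\lambda$ of positive measure. Then there are $k_0$, $\epsilon>0$ and a set $\Lambda$ of positive measure on which $R_{k_0}\ge\epsilon$ and $R_k\le1$ for all $k\ge k_0$. On $\Lambda$, (5) yields
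$$\sum_{j=k_0}^{k-1}\log(1+3\delta_j)\le\log(5^k/\epsilon)+\sum_{j=k_0}^{k-1}\ell(\delta_j,\lambda).$$
Integrating over $\Lambda$ and using (3) gives (4), a contradiction. Thus $R_k>1$ infinitely often for almost every $\lambda$. The claim follows from (2), since $\tanh1>1/2$. ∎

### 3.3 Fast Orbits Are Unstable

In this subsection we assume (4) and
$$\frac{\bar s_k\log k}{k}\longrightarrow\infty. \tag{6}$$
Let $k(D)=\min\{k:\bar s_k>2D\}$. As $D\to\infty$, (6) and then (4) give
$$k(D)=o(D\log D),\qquad \#\{j<k(D):\delta_j>e^{D/2}\}=o(\log D). \tag{7}$$
Call $j$ a *jump* if $\bar s_j\ge4$ and $g_j\ge\sqrt{\bar s_j}$.

**Lemma 3 (Expanding Times).** *For almost every $\kappa\in[2,3]$, there are infinitely many $n$ such that $n-1$ is a jump and*
$$\sum_{i=j}^{n-1}\ell(g_i,\kappa)\le\frac18\sum_{i=j}^{n-1}\log(1+3g_i)\qquad\text{for all }0\le j<n. \tag{8}$$

*Proof.* Let $m$ be large and put $D=\bar s_m$. For $m\le j<k(D)$ we have $D\le\bar s_j\le2D$. By (7), all but $o(\log D)$ of these indices have $g_j\le e^{-D/2}$, and the sum of these small increments is $o(1)$.

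If none of the indices were a jump, the total increment would be $o(\sqrt D\log D)$. It actually exceeds $D$. So the first jump $j\ge m$ occurs before $k(D)$, and
$$\log g_j\ge\tfrac12\log D,\qquad\sum_{i=m}^{j}\min\{g_i,1\}=o(\log D).$$

Let $J_n$ be the sum of $\log g_j$ over the jumps $j<n$. Apply the last display with $m$ immediately after each jump, and add the results. This gives $J_n\to\infty$ and $\sum_{i<n}\min\{g_i,1\}=o(J_n)$ along the times $n$ that follow a jump.

Put $L_n(\kappa)=\sum_{i<n}\ell(g_i,\kappa)$. By (3) and Fatou's lemma, for almost every $\kappa$ all $L_n$ are finite and $\liminf L_n/J_n=0$. The sequence $J_n/8-L_n$ is then unbounded above.

Let $n$ be a time at which this sequence exceeds all its earlier values. It increases only at jumps, so $n-1$ is a jump. Moreover $L_n-L_j\le(J_n-J_j)/8$ for all $j<n$, which implies (8). ∎

At these times, the linear instability persists for the nonlinear recursion.

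**Lemma 4 (Growth of Perturbations).** *Let $\kappa$ and $n$ be as in Lemma 3, with $n$ sufficiently large, and put $G=g_{n-1}$. There is a continuous family of initial points, indexed by $\tau\in[0,G^{1/8}]$, such that*
$$\|w_0\|\le G^{-3/4},\qquad|s_n-\bar s_n|\le6,\qquad\tau/2\le|t_n|\le2\tau.$$

*Proof.* Note that $G\to\infty$ with $n$. Define
$$Q_j=\prod_{i=j}^{n-1}(1+3g_i),\qquad P_j=\prod_{i=j}^{n-1}|1-\kappa g_i|,\qquad P_n=Q_n=1.$$
For $j<n$ we have $Q_j\ge G$. By (8) and $\ell\ge0$,
$$P_j\ge Q_j^{7/8},\qquad|1-\kappa g_j|\ge(1+3g_j)Q_j^{-1/8}. \tag{9}$$
Take $t_0=\tau/P_0$, with all coordinates of $w_0$ other than $\alpha_3$ equal to zero. Then $\|w_0\|\le G^{-3/4}$. Put $d_j=s_j-\bar s_j$. We prove by induction on $j\le n$ that
$$\tau/2\le P_j|t_j|\le2\tau,\qquad|d_j|\le6Q_j^{-3/2}. \tag{10}$$

This holds at $j=0$. Suppose that it holds up to some $j<n$. For $i\le j$, (9) and $\tau\le Q_i^{1/8}$ give
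$$t_i^2\le4Q_i^{-3/2},\qquad b_i:=|d_i|+t_i^2\le10Q_i^{-3/2}\le1.$$
The function $\log(1+e^z)$ is 1-Lipschitz. Both $\log\cosh t$ and $\log(t/\tanh t)$ lie in $[0,t^2/2]$. Hence $\delta_iq_i$ and $\delta_iq_i\tanh(t_i)/t_i$ lie in $[g_ie^{-b_i},g_ie^{b_i}]$, and each differs from $g_i$ by at most $2g_ib_i$.

For the $s$-coordinate, this gives $|d_{i+1}|\le(1+3g_i)|d_i|+2g_it_i^2$. Multiply by $Q_{i+1}$, use $3g_iQ_{i+1}=Q_i-Q_{i+1}$, and sum:
$$Q_{j+1}|d_{j+1}|\le\frac83\sum_{i\le j}(Q_i-Q_{i+1})Q_i^{-3/2}\le\frac83\int_{Q_{j+1}}^\infty Q^{-3/2}\,dQ\le6Q_{j+1}^{-1/2}.$$

For the $t$-coordinate, write $t_{i+1}=t_i(1-\kappa g_i)(1+\epsilon_i)$. By (9),
$$|\epsilon_i|\le\frac{6g_ib_i}{|1-\kappa g_i|}\le20(Q_i-Q_{i+1})Q_i^{-19/8}.$$
Therefore $\sum_{i\le j}|\epsilon_i|\le20G^{-3/8}\int_1^\infty Q^{-2}\,dQ=20G^{-3/8}$. For large $G$, the product $\prod_{i\le j}(1+\epsilon_i)$ lies in $[\frac12,2]$. This proves (10) at $j+1$, and the case $j=n$ is the lemma. ∎

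### 3.4 The Lower Bound

**Theorem 5.** *For every schedule, at least one of the following holds.*

*(a) There is $C<\infty$ such that, in every game $\mathcal G_{\lambda,\kappa}$, the orbit of $w_0=0$ has $\mathcal E(w_k)\ge\exp(-Ck/\log k)$ for infinitely many $k$.*

*(b) For almost every $(\lambda,\kappa)$ and every $\rho>0$, we have $E_k(\rho)\ge1/2$ for infinitely many $k$.*

*Proof.* If (a) fails, then (6) holds. By Lemma 2 we may also assume (4). Fix $\kappa$ as in Lemma 3, take one of its large times $n$, and put $D=\bar s_n$. We find an orbit that stays almost still after time $n$ and then meets a step that is much too long for it.

*Choice of the orbit.* Since $n-1$ is a jump, $D\le G^2+G$. Hence $H:=D^{1/20}=o(G^{1/8})$. By Lemma 4 and continuity, $z_n$ takes every value in $[D-2H,D-H]$ along the family of initial points. The orbits with such values satisfy
$$|s_n-D|\le6,\qquad H/2\le|t_n|\le3H.$$
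By (7), the points of this interval within distance $2\log D$ of some $\log\delta_j$, $j<k(D)$, have total length $o(\log^2D)<H$. Here $\log0=-\infty$. We may thus choose the orbit so that
$$|\log\delta_j-z_n|\ge2\log D\qquad\text{for all }j<k(D). \tag{11}$$

*The waiting period.* Some $j\in[n,k(D))$ has $\log\delta_j>z_n$. Otherwise $\bar s_{k(D)}-\bar s_n\le k(D)e^{-H}<D$, which is impossible. Let $j$ be the first such index.

Let $n\le i<j$. As long as $|z_i-z_n|\le1$, (11) gives $\delta_iq_i\le eD^{-2}$. By (1), step $i$ then changes each of $s,t,z$ by $O(D^{-2})$. There are $o(D\log D)$ such steps, so by induction the total changes are $o(1)$.

*The overshoot.* By (11), $g:=\delta_jq_j\ge D^2/2$. Since $\kappa\ge2$ and $|t_j|\ge H/3$, for large $D$ we obtain
$$|t_{j+1}|\ge\tfrac32g-4H,\qquad s_{j+1}\le D+7+g.$$
It follows that
$$z_{j+1}\le s_{j+1}-|t_{j+1}|+\log2\le D+8+4H-g/2<0.$$
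Thus $\mathcal E(w_{j+1})>1$ by (2). The time $j+1>n$ is arbitrarily large, and $\|w_0\|\le G^{-3/4}\to0$. This proves (b). ∎

The null set in (b) depends on the schedule. A countable collection of schedules, such as all computable ones, has a common null set.

## 4 A Schedule That Attains the Bound

We return to an arbitrary game satisfying the assumptions of Section 2.1.

### 4.1 Gradient Descent Algorithm

The schedule maintains a deterministic clock $D$. Its parameters are a short step $\eta>0$ with $\eta M^2\le1$ and two integers $N,K$.

> **Algorithm 1.**
>
> *Block$(r)$:* take $\lceil ND\rceil$ steps of size $\eta$ and then one step of size $re^D$. Set $D\leftarrow D+r$.
>
> 1. Take $K$ steps of size $\eta$ and set $D\leftarrow\log(\eta K)$.
> 2. Repeat the following *round* forever. Record $D_*\leftarrow D$. Run Block$(1/N)$ a total of $\lceil N^2\log D_*\rceil$ times, and then run Block$(D_*/N)$ once.

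We will show that Block$(r)$ simulates one gradient step of size $r$ on a second convex function $V$. The small blocks make $\nabla V$ small enough for the large block to be safe.

### 4.2 Decomposition of the Dual

The following fact is standard. We will apply it twice.

**Lemma 6 (Faces).** *Let $b$ lie in the cone generated by finitely many vectors $a_i$, and let $c_i>0$. Let $J$ be the union of the supports of all nonnegative representations $b=\sum\alpha_ia_i$, and let $U=\operatorname{span}\{a_i:i\in J\}$.*

*(i) Some $y\in U$ satisfies $\sum_{i\in J}c_ie^{\langle a_i,y\rangle}a_i=b$.*

*(ii) No convex combination of the $a_i$, $i\notin J$, lies in $U$.*

*Proof.* Averaging gives a representation $\alpha$ with support $J$. The function $\sum_{J}(c_ie^{\langle a_i,y\rangle}-\alpha_i\langle a_i,y\rangle)$ is coercive on $U$, and its minimizer satisfies (i). If (ii) failed, adding a small multiple of the resulting linear relation to $\alpha$ would enlarge its support. ∎

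First apply the lemma to $\phi_i$, $m_i$ and $b=0$. This gives a set $F$, a subspace $T$ and a point $\xi^*\in T$. The probability measure $\bar\nu(i)=m_ie^{\langle\phi_i,\xi^*\rangle}/Z$ on $F$ is feasible. Every feasible $\nu$ is supported on $F$ and has objective $\log Z-\mathrm{KL}(\nu\|\bar\nu)$. Hence $\bar\nu=\nu^*$.

The function $h$ has a minimizer exactly when $F=I$. Until Theorem 10, assume that $F\ne I$.

Let $n_i$ be the projection of $\phi_i$ on $T^\perp$. By (ii) and separation, the system $\langle n_i,v\rangle\le-1$, $i\notin F$, has a solution in $T^\perp$. Let $v$ be the solution of least norm, and let $S$ be its set of active constraints. Then $-v\in\operatorname{cone}\{n_i:i\in S\}$. Choose $\sigma\in(0,1)$ with $\langle n_i,v\rangle\le-1-\sigma$ for all $i\notin F\cup S$.

Next apply the lemma to $(n_i)_{i\in S}$, the weights $m_ie^{\langle\phi_i,\xi^*\rangle}/Z$ and $b=-v$. This gives $S_1\subset S$, a subspace $T_1$ and a point $y^*\in T_1$. Move the origin to $\xi^*+y^*$ and subtract $\log Z$ from $h$. Then $h(w)=\log\sum_ic_ie^{\langle\phi_i,w\rangle}$, with positive weights satisfying
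$$c_i=\nu^*(i)\ \ (i\in F),\qquad\sum_Fc_i\phi_i=0,\qquad\sum_{S_1}c_in_i=-v.$$

At clock $D$, write
$$w=\xi+\omega,\qquad\omega=Dv+\zeta,\qquad\zeta=y+z,$$
with $\xi\in T$, $y\in T_1$ and $z\in(T+T_1)^\perp$. Define
$$h_0(\xi)=\log\sum_Fc_ie^{\langle\phi_i,\xi\rangle},\qquad\Psi(\omega)=\sum_{I\setminus F}c_ie^{\langle n_i,\omega\rangle},$$
$$V_0(y)=\sum_{S_1}c_i\big(e^{\langle n_i,y\rangle}-1-\langle n_i,y\rangle\big),\qquad\Gamma(\zeta)=\sum_{S\setminus S_1}c_ie^{\langle n_i,\zeta\rangle},$$
and $V(\zeta)=V_0(y)+\Gamma(\zeta)$.

The functions $h_0$ and $V_0$ are coercive on $T$ and $T_1$, have positive definite Hessians, and attain their minimum $0$ at the origin. For $h_0$, this uses that a linear form constant on $\{\phi_i\}_{i\in F}$ vanishes on $T$. By Lemma 6(ii), there is $\gamma>0$ with $\|\nabla_z\Gamma\|\ge\gamma\Gamma$.

Below, $c$, $C$ and implied constants may depend on the game, on $\eta$ and on the radius $\rho$ of the initial ball. They do not depend on $N$, $K$ or $D$. The symbol $o(1)$ refers to $D\to\infty$ with $N$ fixed.

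Suppose that $\xi$ and $\Psi=\Psi(\omega)$ range over bounded sets. Splitting the sums into $F$ and its complement gives
$$\begin{gathered}h\asymp\|\xi\|^2+\Psi,\qquad\|\nu_w-\nu^*\|_1=O(\|\xi\|+\Psi),\qquad\|\nabla_\omega h\|\asymp\Psi,\\ \nabla_\xi h=\nabla h_0(\xi)+O(\Psi),\qquad\nabla_\omega h=\nabla\Psi+O\big(\Psi(\|\xi\|+\Psi)\big),\\ \nabla^2_{\xi\xi}h\succeq c\,\mathrm{Id},\qquad\nabla^2_{\xi\omega}h=O(\Psi).\end{gathered} \tag{12}$$
For the lower bound on $\|\nabla_\omega h\|$, pair the gradient with $v$. For the lower bound on the Hessian, use that a covariance dominates $\nu_w(F)$ times the covariance conditional on $F$.

Similarly, when $y$ and $\Gamma(z)$ are bounded,
$$\begin{gathered}V\asymp\|y\|^2+\Gamma(z),\qquad\|\nabla_zV\|\asymp\Gamma(z),\\ \nabla_yV=\nabla V_0(y)+O(\Gamma(z)),\qquad\nabla_zV=\nabla_z\Gamma(z)+O(\|y\|\Gamma(z)).\end{gathered} \tag{13}$$
If also $\|z\|\le2D^{3/4}$, then
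$$\Psi(\omega)=O(e^{-D}),\qquad e^D\nabla\Psi(\omega)=\nabla V(\zeta)-v+O(e^{-\sigma D/2}). \tag{14}$$
Indeed, the terms in $S$ contribute exactly $\nabla V-v$ to $e^D\nabla\Psi$. Every other term of $\Psi$ is $O(e^{-(1+\sigma)D+2MD^{3/4}})$.

### 4.3 Short Steps and Blocks

**Lemma 7 (Warm-Up).** *There is $B\ge\max\{1,16/\gamma^2\}$ such that, for all large $K$ and all $w_0$ in the initial ball, the point $w_K$ at clock $D=\log(\eta K)$ satisfies*
$$\|\xi\|\le1,\qquad\|y\|\le B,\qquad\Gamma(z)\le B/D,\qquad\|z\|\le D^{3/4}. \tag{15}$$

*Proof.* Steps of size $\eta$ decrease $h$, so $\xi_k$ and $\Psi(\omega_k)$ stay bounded. By (12),
$$\|\nabla h\|\ge c(\|\xi\|+\Psi)\ge ch.$$
The descent lemma gives $h(w_{k+1})\le h(w_k)-ch(w_k)^2$, and so $h(w_k)=O(1/k)$. Thus $\xi_k=O(k^{-1/2})$ and $\Psi(\omega_k)=O(1/k)$, and
$$\omega_{k+1}=\omega_k-\eta\nabla\Psi(\omega_k)+O(k^{-3/2}). \tag{16}$$

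We construct a second approximate solution of this recursion. Let $\hat\zeta=\hat y+\hat z$ solve $\hat\zeta'=-\nabla V(\hat\zeta)$ with $\hat\zeta(0)=0$. The same reasoning, now with (13), gives $\|\hat y(D)\|^2+\Gamma(\hat z(D))=O(1/D)$. Since $\int_0^\infty\|\hat\zeta'\|^2\le V(0)$, we also have $\hat\zeta(D)=O(\sqrt D)$.

Put $\hat\omega(t)=v\log t+\hat\zeta(\log t)$. The first two derivatives of $V$ are bounded along the flow. Together with (14), this gives
$$\Psi(\hat\omega)=O(1/t),\qquad\hat\omega'=-\nabla\Psi(\hat\omega)+O(t^{-1-\sigma/2}),\qquad\hat\omega''=O(t^{-2}).$$
So $\hat\omega(\eta k)$ also satisfies the recursion in (16) with summable errors.

On the convex set $\{\Psi\le1\}$ we have $0\preceq\eta\nabla^2\Psi\preceq\mathrm{Id}$, so $\mathrm{Id}-\eta\nabla\Psi$ is nonexpansive there. Both sequences lie in this set from a fixed time on. Hence $\omega_k-\hat\omega(\eta k)=O(1)$, uniformly in $w_0$. At $k=K$ we obtain $y=O(1)$, $\Gamma(z)=O(1/D)$ and $z=O(\sqrt D)$. This implies (15). ∎

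**Lemma 8 (Short Steps).** *Suppose that $\|\xi_0\|\le1$ and $\Psi(\omega_0)\le\psi$. After $j$ steps of size $\eta$, where $1\le j\le c/\psi$, we have $\Psi(\omega_j)\le2\psi$ and*
$$\|\omega_j-\omega_0\|\le Cj\psi,\qquad\|\xi_j\|\le e^{-cj}\|\xi_0\|+C\psi,\qquad\|\nabla_\xi h(w_j)\|\le C(e^{-cj}+\psi^2).$$

*Proof.* On the convex region $\{\|\xi\|\le2,\ \Psi\le2\psi\}$, (12) gives
$$\|\omega_{j+1}-\omega_j\|\le C\psi,\qquad\|\xi_{j+1}\|\le(1-c)\|\xi_j\|+C\psi.$$
The function $\log\Psi$ is $M$-Lipschitz. By induction, the iterates therefore stay in the region while $j\psi$ is below a small constant. This proves all but the last estimate.

Let $\bar H$ be the average Hessian on the segment from $w_j$ to $w_{j+1}$. Then
$$\nabla_\xi h(w_{j+1})=(\mathrm{Id}-\eta\bar H_{\xi\xi})\nabla_\xi h(w_j)-\eta\bar H_{\xi\omega}\nabla_\omega h(w_j).$$
By (12), the first matrix has norm at most $1-c$, and the last term is $O(\psi^2)$. Iterating completes the proof. ∎

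The bound $\psi^2$ is what permits a step of size about $1/\psi$ without a loss of accuracy.

**Lemma 9 (Blocks).** *Let $N$ be sufficiently large, and then $D$ sufficiently large. Suppose that Block$(r)$, with $0<r\le D^2$, starts at a point with*
$$\|\xi\|\le1,\qquad\|y\|\le B+1,\qquad\Gamma(z)\le1,\qquad\|z\|\le2D^{3/4}.$$
*Its endpoint, written at clock $D+r$, satisfies*
$$\|\xi^+\|\le e^{-D/2},\qquad\|\zeta^+-\zeta+r\nabla V(\zeta)\|\le D^{-3}.$$
*All earlier iterates of the block have $\|\nu_w-\nu^*\|_1\le C(\|\xi\|+e^{-D})$.*

*Proof.* By (14), Lemma 8 applies with $\psi=Ce^{-D}$. With (12), this gives the last assertion.

Take $cN\ge2$. After the short steps, both $\xi$ and $e^D\nabla_\xi h$ are $O(e^{-D})$, and $\omega$ has moved by $O(NDe^{-D})$. At that point, (12) and (14) give
$$e^D\nabla_\omega h=\nabla V(\zeta)-v+O\big(e^{-\sigma D/2}+NDe^{-D}\big).$$
The long step therefore leaves $\xi^+=O(D^2e^{-D})$. It adds $rv-r\nabla V(\zeta)$ to $\omega$, up to an error exponentially small in $D$. Advancing the clock absorbs $rv$. ∎

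### 4.4 Convergence

**Theorem 10.** *Let the game satisfy the assumptions of Section 2.1, let $\rho>0$, and let $\eta>0$ satisfy $\eta M^2\le1$. Suppose that $h$ has no minimizer. For every sufficiently large $N$, and then every sufficiently large $K$, there are $c',C'>0$ such that Algorithm 1 satisfies, in the original coordinates,*
$$\sup_{\|w_0\|\le\rho}\|\nu_{w_k}-\nu^*\|_1\le C'\exp\Big(-\frac{c'k}{\log k}\Big)\qquad\text{for all }k\ge2.$$
*If $h$ has a minimizer, the constant schedule $\eta$ satisfies a bound of the same form.*

*Proof.* If $h$ has a minimizer, then $F=I$ and $h=h_0(\xi)$. This function is strongly convex on its compact sublevel sets in $T$, so constant steps converge geometrically.

Now let $F\neq I$. We show that (15) holds at the start of every round. Lemma 7 gives this for the first round. Consider a round that starts at clock $D$ and satisfies (15). For large $D$, it ends at a clock $D'$ with
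$$(1+1/N)D\le D'\le(1+2/N)D.$$

*The small blocks.* Take $N$ larger than the norm of $\nabla^2V_0$ on $\{\|y\|\le B+1\}$. While the hypotheses of Lemma 9 hold and $\Gamma(z)\le2B/D$, that lemma and (13) give
$$\|y^+\|\le\Big(1-\frac cN\Big)\|y\|+\frac C{ND},\qquad\|z^+-z\|\le\frac C{ND}.$$
Over $\lceil N^2\log D\rceil$ blocks, $z$ moves by $o(1)$ and $\|y\|$ stays below $B+C/D$. So these conditions persist by induction. If $cN\ge1$, the small blocks end with
$$\|y\|\le C/D,\qquad b:=D\Gamma(z)\le(1+o(1))B,\qquad\|\nabla V(\zeta)\|\le C/D. \tag{17}$$

*The large block.* Now $r=D/N$, so $\zeta$ moves by $O(1/N)$. For large $N$, this gives $\|y^+\|\le1\le B$. Over the whole round, $z$ moves by at most $2$, which is less than $(D')^{3/4}-D^{3/4}$. Lemma 9 also gives $\|\xi^+\|\le1$.

It remains to bound $\Gamma$. By (13) and (17),
$$z^+=z-r\nabla_z\Gamma(z)+O(1/D).$$
For large $N$, we have $2M^2r\Gamma(z)\le1$. Then $\Gamma\le2\Gamma(z)$ on the segment from $z$ to $z-r\nabla_z\Gamma(z)$, and the Hessian of $\Gamma$ has norm at most $1/r$ there. Taylor's formula and $\|\nabla_z\Gamma\|\ge\gamma\Gamma$ yield
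$$D\Gamma(z^+)\le(1+o(1))\,b\Big(1-\frac{\gamma^2b}{2N}\Big).$$
For $N\ge2\gamma^2B$, the quadratic on the right is increasing on $[0,2B]$. Since $\gamma^2B\ge16$,
$$D'\Gamma(z^+)\le(1+o(1))\Big(1+\frac2N\Big)\Big(1-\frac8N\Big)B\le B$$
for large $D$. Thus (15) is preserved once $N$, and then $K$, are large.

*The rate.* By Lemma 9, every round after the first starts with $\|\xi\|\le e^{-D/4}$, and all its iterates have error $O(e^{-D/4})$. The round has $O(N^3D\log D)$ iterations, and the starting clocks grow geometrically. Each iteration $k$ of the round therefore satisfies $k\le C_{N,K}D\log D$. Hence $D\ge c_{N,K}k/\log k$. Enlarging $C'$ covers the initial iterations. ∎

**Corollary 11.** *Fix $\rho>0$. One schedule satisfies $E_k(\rho)\le C\exp(-ck/\log k)$ for all $k\ge2$ and all games $\mathcal G_{\lambda,\kappa}$. For every schedule, almost every game $\mathcal G_{\lambda,\kappa}$ satisfies*
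$$\liminf_{k\to\infty}\frac{\log k}{k}\log\frac1{E_k(\rho)}<\infty.$$

*Proof.* The second statement follows from Theorem 5. In this family,
$$F=\{a_2=0\},\qquad S_1=I\setminus F,\qquad v=((0,-1,0),0,0),\qquad\xi^*=0,\qquad y^*=(\log2)v.$$
These objects, the weights $c_i$ and the subspaces $T,T_1$ do not depend on $(\lambda,\kappa)$. The vectors $\phi_i$ vary continuously over a compact parameter set, on which $h_0$ and $V_0$ are uniformly coercive and locally uniformly strongly convex. All constants in Section 4 can thus be chosen uniformly. ∎

**Remark 12.** The lower bound needs the schedule to be independent of the stopping time. Suppose that a large horizon $n$ is known. Consider the last round that ends before iteration $n/2$. Its starting clock satisfies $D\asymp n/\log n$, with constants depending on $N$ and $K$. Replace its large block by Block$(D^2)$.

By (17) and Lemma 9, this leaves $\|\xi\|\le1$ and $\omega=D^2v+O(D)$, so $\Psi(\omega)\le e^{-D^2/2}$. Spend the remaining iterations on short steps. Lemma 8 then gives error $O(e^{-cn})$ at iteration $n$.

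## 5 Conclusion

For nonnegative predetermined step sizes and bounded sets of initial points, the best general anytime guarantee for dual gradient descent has exponent of order $k/\log k$. In terms of accuracy, $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations suffice to bring the error below $\varepsilon$ permanently, and $O$ cannot be replaced by $o$. Two states and six actions suffice for the obstruction.

The lower bound concerns the last iterate and the worst initial point in a ball. It does not cover adaptive steps or momentum. The matching schedule uses exact statistics and exact arithmetic, and its parameters depend on the game and the initial ball. We have not quantified that dependence.

## References

[S] Presentation slides on maximum causal entropy inverse reinforcement learning for average-reward mean-field games (the source of this paper).

Ş. K. Alkır, N. Saldı, B. Anahtarcı and C. D. Karıksız (2026). Maximum entropy inverse reinforcement learning for mean-field games with average reward. arXiv:2606.16759.

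B. Anahtarcı, C. D. Karıksız and N. Saldı (2024). Maximum causal entropy IRL in mean-field games and GNEP framework for forward RL. arXiv:2401.06566.

P. Bürgisser, Y. Li, H. Nieuwboer and M. Walter (2020). Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110.

D. Davis, D. Drusvyatskiy and L. Jiang (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

D. Henrion (2025). Maximal entropy in the moment body. arXiv:2507.02461.

Z. Ji and M. Telgarsky (2019). The implicit bias of gradient descent on nonseparable data. *COLT*.

S. Kale, P. Manupriya, P. Marion, F. Bach and A. Raj (2026). Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan (2022). Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. *COLT*. arXiv:2111.03137.

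G. Kornowski and O. Shamir (2024). Open problem: Anytime convergence rate of gradient descent. *COLT*. arXiv:2406.13888.

V. A. Pliss (1972). On a conjecture of Smale. *Differentsial'nye Uravneniya* 8.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro (2018). The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research* 19.

C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He (2026). Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053.

Y. Ye and K. Liu (2026). Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
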